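\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times,enumitem}
\usepackage[numbers]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\adv}{adv}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\gen}{gen}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\bd}{\boldsymbol{\delta}}

\title{Adversarial Perturbations Square the Sample Complexity\\ of Spectrally Normalized Two-Layer Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral normalization was proposed as a remedy for the poor generalization of adversarial training. The best margin bounds under attack now have the same form as the bounds without attack, which leaves open whether the adversary has any statistical cost once the spectral norms are fixed. We determine this cost for two-layer networks of width $h$ with any nonlinear Lipschitz activation. In a regime where the input norm, the Euclidean attack radius and the margin are within constant factors of each other, the worst-case generalization error on $n$ samples is $\Theta(\min\{1,\sqrt{h/n}\})$ without the adversary and $\Theta(\min\{1,h/\sqrt n\})$ with it. Uniform convergence thus takes a constant number of samples per neuron in the first case and per weight in the second. For ReLU networks of depth $d$ with biases, we prove that order $dh^2$ samples are needed, which is tight up to a factor $\log d$. The lower bounds use the hidden layer as the verifier of a probabilistically checkable proof supplied by the adversary. To avoid any logarithmic loss, we construct a constant-rate code in which every bit has a constant-query proof of linear length.
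\end{abstract}

\section{Introduction}
A neural network that classifies most test inputs correctly can often be made to fail by a small perturbation of the input \citep{szegedy}. The usual defense is adversarial training, which fits the network to worst-case perturbations of the training set \citep{madry}. This defense overfits far more than ordinary training. A network can be robust at nearly all training points and accurate at most test points, yet robust at only about half of the test points \citep{schmidt,rice}.

Farnia, Zhang and Tse \citep{farnia} proposed to address this with spectral normalization (SN), which constrains the spectral norm of every layer. In their experiments on CIFAR-10, SN leaves the test accuracy of an ordinarily trained AlexNet unchanged and improves that of an adversarially trained one by up to about ten points. They defined a margin loss under the exact attack, and they proved generalization bounds for three gradient-based approximations of that attack. These bounds are larger than the corresponding bound without attack \citep{neyshabur}. Xiao et al.\ \citep{xiao23,xiao24} later obtained bounds for the exact attack that differ from standard ones only in replacing the input norm $B$ by $B+\epsilon$. They concluded that robust and standard generalization have nearly the same complexity.

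These conclusions all compare one upper bound with another, so the underlying question remains: \emph{after spectral normalization, does adversarial generalization need more samples than standard generalization, and how many more?} For linear classifiers and Euclidean attacks it needs essentially no more \citep{khim,awasthi}.

In this work, we show that one hidden layer changes the answer. For two-layer SN networks of width $h$, uniform convergence takes $\Theta(h)$ samples without the adversary and $\Theta(h^2)$ samples with it. The second quantity is the number of weights. In the worst case, the adversary therefore removes the entire advantage that SN has over counting parameters.

The mechanism is the following. The statement ``$\x$ can be attacked'' is existential, and the perturbation is its witness. A hidden layer of bounded spectral norm can average $\Theta(h)$ local tests, which is what the verifier of a probabilistically checkable proof (PCP) does. We store a codeword carrying $\Theta(h)$ bits in each of $\Theta(h)$ columns of the first layer. An input names a column and a position in it. The network alone cannot read these bits with a large margin, but it can check a proof that a given bit equals one. We arrange that the network misclassifies when it receives a valid proof and stays correct when no valid proof exists.

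Our contributions are:
\begin{enumerate}
\item Matching upper and lower bounds on the standard and the adversarial generalization error of two-layer SN networks, for every nonlinear Lipschitz activation,
\item A linearly separable task on which, with up to order $h^2$ samples, an SN network can be robust on the whole training set, correct on every test point, and non-robust on $99\%$ of the test points,
\item A lower bound of order $dh^2$ samples for ReLU networks of depth $d$,
\item A constant-rate code whose bits have constant-query proofs of linear length.
\end{enumerate}

\section{Preliminaries}
\subsection{Supervised learning, Spectrally normalized networks}
We observe $n$ i.i.d.\ samples from a distribution $P$ on pairs $(\x,y)$, where $\x\in\R^h$, $\|\x\|_2\le B$ and $y\in\{\pm1\}$. Throughout, the activation $\sigma$ is $1$-Lipschitz, satisfies $\sigma(0)=0$ and is not linear. Examples are ReLU, ELU and tanh. The class $\F_{d,h}$ consists of the networks
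\[
f(\x)=\W_d\,\sigma(\W_{d-1}\cdots\sigma(\W_1\x)\cdots),\qquad \|\W_i\|_2\le 1\ \text{ for all } i,
\]
where $\W_1,\dots,\W_{d-1}\in\R^{h\times h}$, $\W_d\in\R^{1\times h}$ and $\|\cdot\|_2$ is the spectral norm. We write $\F^+_{d,h}$ for the same class with ReLU activation and arbitrary biases in all layers. Each of these networks is $1$-Lipschitz.

\subsection{Adversarial attacks, Adversarial generalization error}
For an attack radius $\epsilon\ge0$ and a margin $\gamma\ge 0$, the adversarial margin loss is
\[
L^{\adv}_\gamma(f):=P\Bigl(\min_{\|\bd\|_2\le\epsilon} y f(\x+\bd)\le\gamma\Bigr).
\]
Up to a factor $\sqrt2$ in $\gamma$, this is the loss defined in \citep{farnia} for the two logits $\pm f/\sqrt2$ and the exact cross-entropy attack. We write $L_\gamma$ for the case $\epsilon=0$, and $\widehat L^{\adv}_\gamma$, $\widehat L_\gamma$ for the empirical versions. A distribution-free margin bound for a class $\F$ controls the quantity
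\[
\gen_n(\F;\epsilon,\gamma):=\sup_P\ \E\,\sup_{f\in\F}\Bigl(L^{\adv}_0(f)-\widehat L^{\adv}_\gamma(f)\Bigr).
\]
By sample complexity we mean the number of samples needed to make it smaller than a fixed small constant.

\section{Tight margin-based adversarial generalization bounds}
We start with two upper bounds. Both follow from standard arguments, and we include them for comparison with the lower bounds.

\begin{thm}\label{thm:upper}
(a) If $\gamma>\epsilon\ge0$, then $\gen_n(\F_{2,h};\epsilon,\gamma)\le \frac{4B}{\gamma-\epsilon}\sqrt{h/n}$.

(b) If $0<\gamma\le B+\epsilon$ and $\F$ is $\F_{d,h}$ or $\F^+_{d,h}$, then for an absolute constant $C$,
\[
\gen_n(\F;\epsilon,\gamma)\le C\sqrt{\frac{dh^2\log\bigl(2d(B+\epsilon)/\gamma\bigr)}{n}}.
\]
\end{thm}
\begin{proof} See Appendix \ref{app:upper}. \end{proof}

Part (a) covers standard generalization. It also covers margins so large that the Lipschitz constant certifies robustness. The next theorem shows that this bound breaks down when the margin is a small constant fraction of the radius.

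\begin{thm}\label{thm:shatter}
Fix $\sigma$ and $\theta\in(0,1]$. There are constants $C\ge1\ge c>0$, depending only on $\sigma$ and $\theta$, with the following property. Let $\gamma>0$ and suppose that
\begin{equation}\label{eq:regime}
h\ge C,\quad B\ge C\epsilon,\quad\text{and either}\quad \bigl[\epsilon\ge C\sqrt h,\ \gamma\le c\sqrt h\bigr]\quad\text{or}\quad\bigl[\sigma=\mathrm{ReLU},\ \gamma\le c\epsilon\bigr].
\end{equation}
Then for each integer $1\le r\le h/4$ there is a set $\mathcal Q$ of at least $crh$ labelled points of norm at most $B$ such that, for every $S\subseteq\mathcal Q$, some $f_S\in\F_{2,h}$ satisfies:
\begin{enumerate}[label=(\roman*)]
\item $yf_S(\x)\ge2\gamma$ for all $(\x,y)\in\mathcal Q$;
\item $yf_S(\x+\bd)\ge2\gamma$ for all $(\x,y)\in S$ and all $\|\bd\|_2\le\epsilon$;
\item for each $(\x,y)\in\mathcal Q\setminus S$, some $\bd$ with $\|\bd\|_\infty\le\theta\epsilon/\sqrt h$ gives $yf_S(\x+\bd)\le-2\gamma$.
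\end{enumerate}
The networks $f_S$ differ only in $r$ fixed columns of $\W_1$. The labels can be prescribed arbitrarily, and one fixed coordinate of $\x$ equals $yB/2$ at all points of $\mathcal Q$.
\end{thm}
\begin{proof} See Appendix \ref{app:shatter}. \end{proof}

Condition \eqref{eq:regime} allows $B$, $\epsilon$ and $\gamma$ to be within constant factors of each other. For ReLU their common scale is arbitrary. For other activations it is $\sqrt h$, the scale of inputs whose entries have order one.

The perturbation in (iii) has Euclidean norm at most $\theta\epsilon$. The theorem therefore applies to every threat model that lies between the cube in (iii) and the ball in (ii), including suitably scaled $\ell_p$ balls for all $p\ge2$. Since $\theta$ is arbitrary, it also applies when the training radius exceeds the test radius by any constant factor.

Our main result follows. In the next two theorems we take $\theta=1$ and adjust $C$ and $c$, which then depend only on $\sigma$.

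\begin{thm}\label{thm:main}
Under \eqref{eq:regime}, for every $n\ge1$,
\begin{align*}
c\min\Bigl\{1,\sqrt{\tfrac hn}\Bigr\}&\ \le\ \gen_n(\F_{2,h};0,\gamma)\ \le\ \frac{4B}{\gamma}\sqrt{\tfrac hn},\\
c\min\Bigl\{1,\sqrt{\tfrac {h^2}n}\Bigr\}&\ \le\ \gen_n(\F_{2,h};\epsilon,\gamma)\ \le\ C\sqrt{\log\tfrac{8B}{\gamma}}\,\sqrt{\tfrac {h^2}n}.
\end{align*}
Moreover, there is a distribution on which some network in $\F_{2,h}$ has $L^{\adv}_\gamma=0$, but for every training set of size $n\le ch^2$ drawn from it, some $f\in\F_{2,h}$ has
\[
\widehat L^{\adv}_\gamma(f)=0,\qquad L_\gamma(f)=0,\qquad L^{\adv}_0(f)\ge0.99 .
\]
\end{thm}
\begin{proof} See Appendix \ref{app:main}. \end{proof}

When $B/\gamma$ is constant, both lines are tight up to constant factors. The last network is a global minimizer of the adversarial training margin loss. Its training margin loss is also zero under any approximate attack of radius $\epsilon$.

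The PAC-Bayes bounds of \citep{neyshabur,farnia,xiao23} multiply the squared Frobenius norms by the width $h$. For two layers and no attack, this factor is unnecessary \citep{vardi}. Theorem \ref{thm:main} shows that it is necessary under attack: on $\F_{2,h}$ with constant $B/\gamma$, the bound of \citep{xiao23} is optimal up to a factor of order $\sqrt{\log h}$.

The parameter $r$ in Theorem \ref{thm:shatter} gives a larger separation near a reference network. All first layers in that theorem lie within Frobenius distance $2\sqrt r$ of one matrix of spectral norm at most one. For constant $B/\gamma$, such a class has standard sample complexity $\widetilde O(r)$, with only logarithmic dependence on the width \citep{daniely}. By Theorem \ref{thm:shatter} and Lemma \ref{lem:rate}, its adversarial sample complexity can be $\Omega(rh)$, already for $r=1$.

Finally, the weights of all layers can be used at once, with no loss in the margin.

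\begin{thm}\label{thm:deep}
There are absolute constants $C,c>0$ such that, if $h\ge C$, $2\le d\le e^{ch}$, $B\ge C\epsilon$ and $0<\gamma\le c\epsilon$, then for every $n\ge 1$,
\[
\gen_n(\F^+_{d,h};\epsilon,\gamma)\ \ge\ c\min\Bigl\{1,\sqrt{\tfrac{dh^2}{n}}\Bigr\}.
\]
\end{thm}
\begin{proof} See Appendix \ref{app:deep}. \end{proof}

For constant $B/\gamma$, this matches Theorem \ref{thm:upper}(b) up to a factor of order $\sqrt{\log d}$.

\section{Linear-length proofs for the bits of a codeword}\label{sec:code}
We now state the combinatorial result behind the lower bounds. A \emph{constraint} is a Boolean predicate of one or more Boolean variables. Let $\mathcal C\subseteq\{0,1\}^N$ be a code. A \emph{$(q_0,C_0,s)$-verifier} for $\mathcal C$ consists of an address string $u(i)$ for each position $i$ and one list of $M$ constraints, where $N\le M\le C_0N$. Each constraint involves at most $q_0$ variables, chosen among $N$ codeword bits, the address bits and some proof bits. Each codeword bit occurs in at most $C_0$ constraints. When the codeword bits are set to $z\in\mathcal C$ and the address bits to $u(i)$, we require:
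\begin{itemize}
\item if $z_i=1$, some setting of the proof bits satisfies all the constraints;
\item if $z_i=0$, every setting of the proof bits violates at least $sM$ constraints.
\end{itemize}

\begin{thm}\label{thm:code}
There are absolute constants $q_0,C_0$ and $s\in(0,1]$ such that, for every $N\in\{16,16^2,\dots\}$, some linear code $\mathcal C\subseteq\mathbb F_2^N$ of dimension at least $N/2$ has a $(q_0,C_0,s)$-verifier in which every constraint involves a proof bit.
\end{thm}
\begin{proof} See Appendix \ref{app:code}. \end{proof}

In the network, each constraint costs a constant number of neurons and $s$ determines the margin. A tight lower bound thus needs constant rate, linear length and constant soundness simultaneously. The general-purpose PCPs of proximity in \citep{bs,dinur} lose a polylogarithmic factor in length.

We avoid this loss because the codeword is trusted and only one of its bits matters. The proof lists the half of the codeword that contains position $i$, then the quarter, and so on. Parity checks on each block keep errors from growing along this chain. The checks at level $j$ use only a fraction of order $j^{-2}$ of the rate, so the total loss is bounded. The chain has $\log_2N$ links, which by itself gives poor soundness. We repair this by applying gap amplification at the levels $j=2^t-1$. A constraint near level $2^t$ is then duplicated $2^{O(t^2)}$ times in total, while the blocks at that level have length only about $N2^{-2^t}$. The total length stays linear.

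\section{Scope of the results}
Our lower bounds concern uniform convergence under the exact attack, and so they constrain every distribution-free margin bound for these classes. They show that some minimizer of the adversarial training loss overfits. They do not show that gradient descent selects it, that a gradient-based attack finds the perturbations in (iii), or that every learning rule needs $h^2$ samples. The distribution is artificial and the constants are far from practical values. For $d\ge3$ we bound the adversarial rate and make no claim about the standard rate.

\section{Related Works}
Spectrally normalized margin bounds were introduced in \citep{bartlett,neyshabur} and extended to gradient-based attacks in \citep{farnia}. Upper bounds for the exact attack appear in \citep{awasthi} for two layers and in \citep{xiao22,mustafa,xiao23,xiao24} for general depth. Theorem \ref{thm:upper}(b) uses the weight-space covering argument of \citep{xiao22}. The bound of \citep{xiao24} has no explicit polynomial factor in the width, but it involves entrywise $\ell_1$ norms, which grow with $h$ on our class. Without attacks, Vardi, Shamir and Srebro \citep{vardi} showed that the sample complexity of two-layer SN ReLU networks grows linearly with the width in high dimension.

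Earlier separations between robust and standard generalization are of different kinds. Those of \citep{schmidt,yin} use $\ell_\infty$ attacks, for a Gaussian model and for linear classes respectively. Those of \citep{montasser} use specially designed hypothesis classes. For VC classes, improper learners can avoid the cost of robust uniform convergence \citep{montasser,hanneke}. Our separation holds for an ordinary network class, with the same norm on the data and on the attack.

Feldman \citep{feldman} used a maximum over exponentially many codewords to show that empirical risk minimization can overfit in stochastic convex optimization. Daniely and Granot \citep{daniely} obtained width-dependent lower bounds by letting an arbitrary Lipschitz map, not applied coordinatewise, decode the output of the first layer. In our construction, the adversary and an ordinary hidden layer together play the role of such a decoder.

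PCPs of proximity, also called assignment testers, are due to \citep{bghsv,dr}. Gap amplification is due to Dinur \citep{dinur}. Lemma \ref{lem:amp} is a weighted form of her theorem for assignment testers, and our proof follows hers and the simplification in \citep{rs}. Nesting high-rate codes at successive scales comes from work on relaxed locally correctable codes by Kumar and Mon \citep{kumar} and by Cohen and Yankovitz \citep{cohen}, who used expander codes \citep{sipser} for this purpose. Their decoders make polylogarithmically many queries. What we add in Theorem \ref{thm:code} is the schedule of redundancy and amplification that yields linear length with constant soundness.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}
(a) The rows of $\W_1$ have Euclidean norm at most one, and $\W_2$ has $\ell_1$ norm at most $\sqrt h$. By the contraction inequality, the Rademacher complexity of $\F_{2,h}$ is at most
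\[
\sqrt h\ \E\sup_{\|\mathbf w\|_2\le1}\Bigl|\frac1n\sum_{i=1}^n\xi_i\,\sigma(\mathbf w^T\x_i)\Bigr|\le 2B\sqrt{h/n},
\]
where the $\xi_i$ are independent signs. Since $f$ is $1$-Lipschitz, $L_0^{\adv}(f)\le L_\epsilon(f)$. Also $\widehat L_\gamma(f)\le\widehat L^{\adv}_\gamma(f)$. Apply symmetrization and contraction to the ramp function that equals $1$ below $\epsilon$ and $0$ above $\gamma$. Its Lipschitz constant is $1/(\gamma-\epsilon)$, which gives the claim.

(b) Put $R=B+\epsilon$ and $\tau=\gamma/(8dR)$. The spectral unit ball of a layer contains a $\tau$-net of size at most $(3/\tau)^{h^2}$. Replacing all layers by points of these nets changes a network in $\F_{d,h}$ by at most $d\tau R=\gamma/8$ on the ball of radius $R$.

For $\F^+_{d,h}$, subtract from each hidden unit its value at $\x=0$. Then $f-f(0)$ is a bias-free network whose units have activations $\sigma_b(t)=\sigma(t+b)-\sigma(b)$. These vanish at $t=0$ and are $1$-Lipschitz in both $t$ and $b$. All their arguments satisfy $|t|\le R$, so each $b$ can be clipped to $[-R,R]$ without changing $f$. The value $f(0)$ can be clipped to $[-3R,3R]$ without changing either loss. Now round the matrices as before, each $b$ to precision $\gamma/(8d\sqrt h)$, and $f(0)$ to precision $\gamma/8$. The total change is at most $3\gamma/8$.

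In both cases we obtain a finite class $\mathcal N$, with $\log|\mathcal N|=O(dh^2\log(2dR/\gamma))$, in which each $f$ has an approximant $f'$ satisfying
\[
L_0^{\adv}(f)-\widehat L^{\adv}_\gamma(f)\le L^{\adv}_{\gamma/2}(f')-\widehat L^{\adv}_{\gamma/2}(f').
\]
By Hoeffding's lemma, the expected maximum of the right side over $\mathcal N$ is at most $\sqrt{\log|\mathcal N|/(2n)}$. \qed

\subsection{Proof of Theorem \ref{thm:shatter}}\label{app:shatter}
We use Theorem \ref{thm:code}, which is proved independently in Appendix \ref{app:code}. A Euclidean adversary can make a few coordinates very large, so we need a weighted form of the classical universal approximation theorem.

\begin{lemma}\label{lem:approx}
For every bounded continuous $G:\R^k\to\R$ and every $\eta>0$, there is a finite sum $\widehat G(v)=\sum_l\alpha_l\,\sigma(\omega_l^Tv+\beta_l)$ with $|G(v)-\widehat G(v)|\le\eta(1+\|v\|_2^2)$ for all $v$.
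\end{lemma}
\begin{proof}
After division by $1+\|v\|_2^2$, all these functions vanish at infinity. If the claim fails, the Hahn--Banach and Riesz theorems give a nonzero signed measure $\nu$ with $\int(1+\|v\|_2^2)\,d|\nu|<\infty$ and $\int\sigma(\omega^Tv+\beta)\,d\nu(v)=0$ for all $\omega,\beta$.

Since $\sigma$ is continuous and not affine, there is a $t$ for which $\psi=\sigma(\cdot+t)-\sigma(\cdot)$ is not constant. This $\psi$ is bounded. Let $\nu_\omega$ be the image of $\nu$ under $v\mapsto\omega^Tv$, and let $g$ be the Gaussian density. Then $\psi*(\nu_\omega*g)=0$ for every $\omega$.

By Wiener's theorem \citep[Theorem 9.3]{rudin}, if $\psi\in L^\infty$, $u\in L^1$ and $\psi*u=0$, then the distribution $\widehat\psi$ is supported in the zero set of $\widehat u$. Choose $\omega_0$ with $\widehat\nu(\omega_0)\ne0$. For $\zeta\neq0$ and $\omega=\omega_0/\zeta$, the Fourier transform of $\nu_\omega*g$ does not vanish at $\zeta$. Hence $\widehat\psi$ is supported in $\{0\}$. So $\psi$ is a bounded polynomial and therefore constant, a contradiction.
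\end{proof}

\paragraph{Local tests.}
Let $q_0,C_0,s$ be as in Theorem \ref{thm:code}, and set
\[
q=2q_0,\qquad \eta=\frac{s}{8\,(2+q+8q/\theta^2)}.
\]
From now on we represent bits by signs. For a predicate on $k\le q$ signs with satisfying set $A$, define on $\R\times\R^k$
\[
G(y,v)=\mathrm{clip}(y)\bigl(g(v)-s/2\bigr),\qquad g(v)=\min\{1,\mathrm{dist}_\infty(v,A)\}.
\]
Here $\mathrm{clip}$ is the projection onto $[-1,1]$, and $g=1$ if $A$ is empty. The function $g$ vanishes on $A$. It equals $1$ if some coordinate of $v$ is zero or if $\mathrm{sign}(v)\notin A$.

Approximate each $G$ by Lemma \ref{lem:approx}. There are finitely many predicates, so one constant $K=K(\sigma,\theta)$ bounds the number of terms and all coefficients. Let $N$ be the largest power of $16$ with $C_0N\le h/(8qK)$, and take the code and verifier of Theorem \ref{thm:code}. For large $h$ this is possible, and
\begin{equation}\label{eq:M}
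\frac{h}{128\,qKC_0}\le N\le M\le \frac{h}{8qK}.
\end{equation}
Since $\mathcal C$ is linear, it has a set $I$ of at least $N/2$ positions on which its codewords take all possible values.

\paragraph{Masking.}
We store a codeword $z$ as the $2N$ signs $(\xi,\xi\odot z)$ for a mask $\xi\in\{\pm1\}^N$, and we replace $z_k$ in each constraint by the product of its two stored bits. Each constraint now has at most $q$ variables, and each stored bit occurs in at most $C_0$ constraints.

Given codewords $z_1,\dots,z_r$, let $Z\in\{\pm1\}^{2N\times r}$ have their stored versions as columns. With independent uniform masks, each half of $Z$ is a matrix of independent signs and has expected spectral norm $O(\sqrt N+\sqrt r)$ \citep[Section 4.4]{vershynin}. We can therefore choose the masks so that
\begin{equation}\label{eq:Z}
\|Z\|_2\le C_1\sqrt h
\end{equation}
for an absolute constant $C_1$.

\paragraph{The points.}
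A \emph{slot} is a pair consisting of a constraint and one of its variables. There are at most $qM$ slots. Put $p=\lfloor h/(4qM)\rfloor\ge h/(8qM)$. We divide the input coordinates as follows:
\begin{itemize}
\item two scalars $x_{\rm bias}$ and $x_{\rm label}$;
\item a block $\x_{\rm col}\in\R^r$;
\item a block $\x_{\rm addr}$ with one coordinate per address slot;
\item a block $\x_{\rm proof}$ with $p$ coordinates per proof slot.
\end{itemize}
This uses at most $2+h/4+h/8+h/4\le h$ coordinates, and the rest are ignored. We call all coordinates outside $\x_{\rm proof}$ \emph{trusted}.

For each $a\le r$ and $i\in I$, with any label $y$, the set $\mathcal Q$ contains the point
\[
x_{\rm bias}=\tfrac B2,\qquad x_{\rm label}=\tfrac B2y,\qquad \x_{\rm col}=\tfrac B2e_a,\qquad \x_{\rm addr}=\tfrac{B}{2\sqrt{qM}}\,\bar u(i),\qquad\x_{\rm proof}=0,
\]
where $\bar u(i)$ lists the value of $u(i)$ in each address slot. Its norm is at most $B$. There are $r|I|\ge crh$ such points.

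\paragraph{The network.}
Given $S$, choose $z_a\in\mathcal C$ whose bit at position $i\in I$ is $0$ exactly when the point $(a,i)$ lies in $S$. Form $Z$ as above, and put $\lambda=\theta\epsilon/\sqrt h$. We give each slot a value that is linear in $\x$:
\begin{itemize}
\item a slot of a stored bit gets the corresponding entry of $\frac2BZ\x_{\rm col}$;
\item an address slot gets its entry of $\frac{2\sqrt{qM}}B\x_{\rm addr}$;
\item a slot of a proof bit gets $1/\lambda$ times the average of all coordinates assigned to all slots of that bit.
\end{itemize}
In particular, all slots of one proof bit get the same value. Let $v_j$ be the vector of slot values of constraint $j$, and define
\[
\mathcal L\x=\bigl(\tfrac2Bx_{\rm bias},\ \tfrac2Bx_{\rm label},\ v_j\bigr)_{j\le M}.
\]
By \eqref{eq:M} and \eqref{eq:Z}, the restriction of $\mathcal L$ to the trusted coordinates has norm at most $C_2\sqrt h/B$, with $C_2$ absolute. By Cauchy--Schwarz, its restriction to $\x_{\rm proof}$ has squared norm at most
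\begin{equation}\label{eq:proofnorm}
\frac1{p\lambda^2}\le\frac{8qM}{\theta^2\epsilon^2}.
\end{equation}

Feed block $j$ of $\mathcal L\x$ to the approximant $\widehat G_j$ for constraint $j$, using the first entry of the block to multiply the biases $\beta_l$. Average the results over $j$. This gives a function
\[
\Psi(\x)=\alpha^T\sigma(\Omega\mathcal L\x)
\]
with at most $KM\le h$ hidden units. The matrix $\Omega$ is block diagonal, so $\|\Omega\|_2\le C_3$ and $\|\alpha\|_2\le C_3/\sqrt M$ for some $C_3=C_3(\sigma,\theta)$. Set $\W_1=\Omega\mathcal L$ and $\W_2=(\sqrt M/C_3)\,\alpha^T$, padded with zeros. If $B\ge\epsilon\ge C\sqrt h$ with $C$ large, both matrices have norm at most one. Thus $f_S=(\sqrt M/C_3)\Psi\in\F_{2,h}$. Only the $r$ columns acting on $\x_{\rm col}$ depend on $S$.

\paragraph{The margins.}
Take a point $(a,i)$ and first let $\bd$ be supported on the proof coordinates, with $\|\bd\|_2\le\epsilon$. The stored and address slots then have their exact values. By \eqref{eq:proofnorm},
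\[
\frac1M\sum_j\bigl(1+\|(y,v_j)\|_2^2\bigr)\le2+q+8q/\theta^2 .
\]
The choice of $\eta$ therefore gives
\begin{equation}\label{eq:close}
\Bigl|\,y\Psi(\x+\bd)-\Bigl(\frac1M\sum_jg_j(v_j)-\frac s2\Bigr)\Bigr|\le\frac s8 .
\end{equation}

For (i), take $\bd=0$. Every constraint has a proof slot, whose value is zero. So all $g_j$ equal $1$ and $y\Psi(\x)\ge s/4$.

For (iii), the bit is $1$ and there is a satisfying proof. Set each proof coordinate to $\lambda$ times the sign of its proof bit. Then $\|\bd\|_\infty\le\theta\epsilon/\sqrt h$, all $g_j$ vanish, and $y\Psi(\x+\bd)\le-3s/8$.

For (ii), the bit is $0$. Round the value of each proof bit to its sign, breaking ties arbitrarily. The resulting proof violates at least $sM$ constraints, and each of them has $g_j=1$. So \eqref{eq:close} gives $y\Psi\ge3s/8$. A general $\bd$ also moves the trusted coordinates by at most $\epsilon$. This changes $\Psi$ by at most
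\[
\frac{C_3^2}{\sqrt M}\cdot\frac{C_2\sqrt h}{B}\,\epsilon\le \frac s8,
\]
by \eqref{eq:M} and $B\ge C\epsilon$ with $C$ large. Hence $y\Psi(\x+\bd)\ge s/4$ on the whole ball.

In all three cases, $f_S$ has the required sign and absolute value at least $s\sqrt M/(4C_3)\ge2c\sqrt h$. This proves the theorem under the first alternative in \eqref{eq:regime}.

For ReLU, apply this case with $\epsilon_0=C\sqrt h$ and $B_0=B\epsilon_0/\epsilon$, and multiply all points and perturbations by $\epsilon/\epsilon_0$. By homogeneity the margins become at least $2(c/C)\epsilon$. Decreasing $c$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{lemma}\label{lem:rate}
Let $\mathcal Q$ be a set of $Q\ge2$ labelled points. Suppose that for every $S\subseteq\mathcal Q$ some $f\in\F$ has adversarial margin above $\gamma$ on $S$ and at most $0$ on $\mathcal Q\setminus S$. Then $\gen_n(\F;\epsilon,\gamma)\ge\frac17\min\{1,\sqrt{Q/n}\}$.
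\end{lemma}
\begin{proof}
Let $P$ be uniform on $\mathcal Q$. If $n<Q$, take $S$ to be the set of observed points. The expected gap is $(1-1/Q)^n\ge1/4$.

If $n\ge Q$, let $n_k$ count the occurrences of point $k$, and take $S=\{k:n_k\ge n/Q\}$. The gap is $\frac1{2n}\sum_k|X_k|$, where $X_k=n_k-n/Q$. Each $X_k$ has variance $v\ge n/(2Q)\ge1/2$ and fourth moment at most $v+3v^2\le5v^2$. H\"older's inequality gives $\E|X_k|\ge v^{3/2}/(\E X_k^4)^{1/2}\ge\sqrt{v/5}$. The expected gap is therefore at least $\sqrt{Q/(40n)}$.
\end{proof}

The upper bounds are cases of Theorem \ref{thm:upper}. The adversarial lower bound follows from Theorem \ref{thm:shatter} with $r=\lfloor h/4\rfloor$ and Lemma \ref{lem:rate}.

For the standard lower bound, run the construction of Appendix \ref{app:shatter} with the repetition code $\{0^N,1^N\}$, with $|I|=1$, and with the $N$ constraints ``$z_k=1$''. This verifier has no proof bits. Their presence was used only for property (i), so (ii) still holds, and (iii) holds with $\bd=0$. Lemma \ref{lem:rate}, applied with radius zero and $Q=\lfloor h/4\rfloor$, gives the bound.

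For the last assertion, let $P$ be uniform on the set $\mathcal Q$ of Theorem \ref{thm:shatter} with $r=\lfloor h/4\rfloor$. The network $f_{\mathcal Q}$ has $L_\gamma^{\adv}=0$. If $n\le|\mathcal Q|/100$ and $S$ is the set of observed points, then $f_S$ has the three stated properties. \qed

\subsection{Proof of Theorem \ref{thm:deep}}\label{app:deep}
The following lemma stores one matrix in each layer and retrieves any column at a scale that does not depend on the depth.

\begin{lemma}\label{lem:memory}
Suppose $2D^2m^2e^{-m/200}<1$. There are unit vectors $k_{l,a}\in\R^m$, for $l\le D$ and $a\le m$, with the following property. For any $Y_1,\dots,Y_D\in\R^{m'\times m}$ with $\|Y_l\|_2\le1/10$, there are matrices $A_l$ with orthonormal rows and vectors $b_l$ such that applying the maps
\[
v\mapsto v-A_l^T\,\mathrm{ReLU}(A_lv-b_l),\qquad l=1,\dots,D,
\]
in order sends $(k_{l,a},0)\in\R^{m+m'}$ to a vector whose last $m'$ coordinates are $-\frac12Y_le_a$.
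\end{lemma}
\begin{proof}
Let $k_{l,a}$ be row $a$ of an orthogonal matrix $U_l$. Two independent uniform unit vectors have inner product above $1/10$ in absolute value with probability at most $2e^{-m/200}$. By a union bound over independent Haar matrices, we can choose the $U_l$ so that all distinct keys have inner product at most $1/10$ in absolute value.

Put $A_l=[\,(I-Y_l^TY_l)^{1/2}U_l\,,\ Y_l^T\,]$, so that $A_lA_l^T=I$. Row $a$ of $A_l$ has the form $w_{l,a}=(k_{l,a}+e_{l,a},\,Y_le_a)$ with $\|e_{l,a}\|_2\le0.01$. Set
\[
b_{l,a}=\langle w_{l,a},(k_{l,a},0)\rangle-\tfrac12\ \ge\ 0.49 .
\]
For $(l',a')\ne(l,a)$ we have $|\langle w_{l',a'},(k_{l,a},0)\rangle|\le0.11$ and $|\langle w_{l',a'},w_{l,a}\rangle|\le0.14$.

On input $(k_{l,a},0)$, no unit is active before layer $l$. In layer $l$ only unit $a$ is active, and the state becomes $(k_{l,a},0)-\frac12w_{l,a}$. No later unit is active, since $0.11+0.07<0.49$.
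\end{proof}

The case $d=2$ is contained in Theorem \ref{thm:main}, so let $d\ge3$. By scaling inputs and biases together, we may assume $\epsilon=C\sqrt h$. Take $D=d-2$, $m=\lfloor h/4\rfloor$ and $m'=2N$. The hypothesis of Lemma \ref{lem:memory} holds when $d\le e^{ch}$ and $h\ge C$.

In Appendix \ref{app:shatter}, the block $\x_{\rm col}$ served only to produce the stored bits. We used two properties of that map: it is exact at the data points, and it is $O(\sqrt h/B)$-Lipschitz. Replace this block by one of dimension $m+m'\le 3h/8$, which still fits in $\R^h$. Index the points by $(l,a,i)$ and set the new block to $\frac B2(k_{l,a},0)$.

Given $S$, form one stored matrix $Z_l$ for each $l$, as in \eqref{eq:Z}. Apply Lemma \ref{lem:memory} with $Y_l=Z_l/(10C_1\sqrt h)$, multiplying the thresholds by $B/2$. At the point $(l,a,i)$, the last $m'$ coordinates of the result, multiplied by $-40C_1\sqrt h/B$, are exactly $Z_le_a$. We use these as the stored bits.

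It remains to realize each map of the lemma, extended by the identity on the other coordinates, as one SN layer. Complete $A_l$ to an orthogonal $h\times h$ matrix with additional rows $A'_l$. In this basis the map is $(A_lv,A_l'v)\mapsto(\min\{A_lv,b_l\},A'_lv)$. On a bounded domain and for a large constant $R$,
\[
\min\{A_lv,b_l\}=b_l-\mathrm{ReLU}(b_l-A_lv),\qquad A'_lv=\mathrm{ReLU}(A'_lv+R\mathbf 1)-R\mathbf 1 .
\]
So each map is a ReLU layer between two affine isometries, and in particular it is $1$-Lipschitz. Adjacent isometries merge into one, and the last merges with the verifier's first layer without changing its norm. We obtain a network in $\F^+_{d,h}$, and both required properties hold.

Properties (ii) and (iii) now follow as before for $Dm|I|\ge cdh^2$ points. Lemma \ref{lem:rate} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:code}}\label{app:code}
A \emph{system} $T$ on a set $X$ of input variables is a finite list of constraints with positive weights. Each constraint involves at most $q_0$ variables, which are input or auxiliary variables. The \emph{size} of $T$ is the number of constraints, and its \emph{weight} is their total weight. For $x\in\{0,1\}^X$, let $\cost_T(x)$ be the minimum, over the auxiliary variables, of the total weight of violated constraints. We write $|\cdot|$ for Hamming weight.

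We quote two standard results. The second fixes the constant $q_0$. It is the constant-size inner verifier of the PCP theorem, written over the Boolean alphabet.

\begin{lemma}[Expanders; see \citep{dinur}]\label{lem:exp}
There is a constant $D_0$ such that every nonempty finite set carries a $D_0$-regular undirected multigraph, with loops allowed, whose walk matrix has norm at most $1/2$ on functions of mean zero. In particular, at least $D_0|U|/4$ edges leave any set $U$ that contains at most half of the vertices.
\end{lemma}

\begin{lemma}[Assignment testers \citep{bghsv,dr,dinur}]\label{lem:inner}
There are constants $q_0\ge4$ and $c_0>0$ such that for every $L$ and every $A\subseteq\{0,1\}^L$ there is a system of weight one with the following properties. Its size is bounded by a function of $L$. Its cost is zero on $A$, and at every $x$ it is at least $c_0$ times the relative Hamming distance from $x$ to $A$. (The distance to the empty set is $1$.)
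\end{lemma}

The next lemma is gap amplification in the form that we need. We give the proof because both the weights and the dependence on the input matter.

\begin{lemma}[Gap amplification, after \citep{dinur}]\label{lem:amp}
There is an absolute constant $C$ with the following property. Let $\mu$ be a positive probability vector on $X$, and put $\Delta(x,x')=\sum_{k:\,x_k\ne x'_k}\mu_k$. For every system $T$ of size $M$ and weight at most $\Lambda$, where $\Lambda\ge1$, there is a system $T'$ of size at most $C\Lambda^C(M+|X|)$ and weight at most $C$ such that $\cost_{T'}(x)=0$ whenever $\cost_T(x)=0$, and
\begin{equation}\label{eq:amp}
\cost_{T'}(x)\ \ge\ \min\Bigl\{1,\ \min_{x'}\bigl[\Delta(x,x')+\cost_T(x')\bigr]\Bigr\}\qquad\text{for all }x.
\end{equation}
\end{lemma}
\begin{proof}
We show that for every integer $t\ge1$ there is a system with these two cost properties, size at most $K(t)(M+|X|)$, and weight at most $C'(1+\Lambda/t)$, where $C'\ge 1$ is absolute.

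This suffices. Take $t=\lceil4C'\rceil$. Each application then halves the weight bound as long as that bound is at least $4C'$, so $O(\log\Lambda)$ applications are enough. By the triangle inequality for $\Delta$, property \eqref{eq:amp} relative to the original $T$ is preserved under repeated application. If no application is needed, $T'=T$ works.

In the rest of the proof, $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants that do not depend on $t$.

\emph{Step 1: a regular expanding graph.}
For each $k\in X$, add an always-true constraint of weight $\mu_k$ on the variable $k$. There are now $M_1=M+|X|$ constraints of total weight at most $2\Lambda$. Put $\omega=2\Lambda/M_1$ and replace each constraint of weight $w$ by $\lceil w/\omega\rceil$ copies. Let $V$ be the set of copies. Then $|V|\le2M_1$ and $\omega|V|\le4\Lambda$.

A \emph{label} of $v\in V$ is an element of $\Sigma=\{0,1\}^{q_0}$, read as an assignment to the variables of $v$. For a variable $k$, let $V_k$ be the set of copies that involve it. For $k\in X$ we have $|V_k|\ge\mu_k/\omega$.

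Build a multigraph on $V$ whose edges carry predicates on the labels of their endpoints:
\begin{itemize}
\item on each $V_k$, an expander whose edges require their endpoints to agree on $k$;
\item at each $v$, a loop that requires the label to satisfy the constraint $v$;
\item an expander on all of $V$ and further loops, with always-true predicates, so that the graph is regular of degree $D=(q_0+1)D_0+1$.
\end{itemize}
Its walk matrix $\mathbf P$ has norm at most $\lambda_0=1-D_0/(2D)$ on functions of mean zero.

Fix an input $x$ and a labelling $A:V\to\Sigma$. Let $F$ be the set of directed edges that $A$ violates, and put $\phi=|F|/(D|V|)$. Let $\alpha(A)$ be the probability, for $k\sim\mu$ and $v$ uniform in $V_k$, that $A(v)$ gives $k$ a value other than $x_k$.

Give each variable $k$ its majority value on $V_k$. This defines an input $x'$ and values for the auxiliary variables. Let $m_k$ be the size of the minority in $V_k$. Expansion gives $\sum_km_k=O(|F|)$. A copy violated by the majority assignment either has a violated loop or belongs to some minority. Hence $\cost_T(x')\le\omega\cdot O(|F|)=O(\Lambda\phi)$. Also,
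\[
\Delta(x,x')\le\alpha(A)+\sum_{k\in X}\mu_k\frac{m_k}{|V_k|}\le\alpha(A)+\omega\sum_km_k .
\]
For an absolute constant $C''$ we therefore have
\begin{equation}\label{eq:decode}
\Delta(x,x')+\cost_T(x')\le\alpha(A)+C''\Lambda\phi .
\end{equation}

\emph{Step 2: powering.}
Now let each vertex hold a \emph{view}, which gives a label to every vertex within distance $2t$ of it. We use two random tests.
\begin{itemize}
\item \emph{Walk test.} Choose $\ell$ uniformly in $\{1,\dots,2t\}$ and a random walk $v_0,\dots,v_\ell$ with uniform start. Reject if, for some edge $(u,u')$ of the walk, the label of $u$ in the view of $v_0$ and the label of $u'$ in the view of $v_\ell$ violate that edge. (A loop predicate on one label is applied to the first of the two.)
\item \emph{Input test.} Choose $k\sim\mu$, a uniform $v\in V_k$ and a uniform $a\in\{0,\dots,t-1\}$, and walk $a$ steps from $v$. Reject if the label of $v$ in the view of the endpoint gives $k$ a value other than $x_k$.
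\end{itemize}

Fix the views. Let $A(u)$ be the most likely label of $u$ in the view at the end of a walk from $u$ whose length is uniform in $\{0,\dots,t-1\}$. Let $p_a(u)$ be the probability that the view at the end of an $a$-step walk from $u$ gives $u$ the label $A(u)$. Then $\sum_{a<t}p_a(u)\ge t/|\Sigma|$. Define $F$, $\phi$ and $x'$ from this $A$. The input test rejects with probability at least $\alpha(A)/|\Sigma|$.

For the walk test, let $Z$ count the steps $(u,u')\in F$ that have fewer than $t$ steps before them and fewer than $t$ steps after them, and for which the two labels read by the test are $A(u)$ and $A(u')$. The test rejects if $Z>0$. Given the length and one edge of the walk, the parts before and after that edge are independent walks from its two endpoints. Summing over their lengths $a$ and $b$ gives
\[
\E Z=\frac1{2t}\cdot\frac1{D|V|}\sum_{(u,u')\in F}\ \sum_{a,b<t}p_a(u)\,p_b(u')\ \ge\ \frac{t\phi}{2|\Sigma|^2}.
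\]

Extend the walk to $2t$ steps, and let $Y\ge Z$ count its steps in $F$. Let $g(v)$ be the fraction of edges leaving $v$ that lie in $F$. Since $F$ is closed under reversal, two given steps at distance $j\ge1$ both lie in $F$ with probability
\[
\E_v\bigl[g(v)\,(\mathbf P^{j-1}g)(v)\bigr]\le\phi^2+\lambda_0^{j-1}\phi .
\]
It follows that $\E Y^2=O(t\phi(1+t\phi))$. If $\phi>0$, the walk test therefore rejects with probability at least $(\E Z)^2/\E Y^2=\Omega(\min\{1,t\phi\})$.

Regard each outcome of the randomness of a test as one predicate, with weight proportional to its probability. Give the input test total weight $|\Sigma|$. Give the walk test total weight $(1+\Lambda/t)$ times a large absolute constant. The violated weight is then at least
\[
\alpha(A)+\min\{1,C''\Lambda\phi\}\ \ge\ \min\{1,\Delta(x,x')+\cost_T(x')\},
\]
by \eqref{eq:decode}. The number of predicates is at most $|V|$ times a function of $t$.

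\emph{Step 3: returning to bounded arity.}
Pad the views to a common length, which depends only on $t$. Represent each view by a block of $L$ auxiliary bits, meant to hold its Hadamard encoding. This code has relative distance $1/2$.

A walk predicate now concerns two blocks. An input predicate concerns one block and the string consisting of $L$ copies of $x_k$. Replace each predicate by the system of Lemma \ref{lem:inner} for the set of valid encodings of accepted pairs. Use fresh auxiliary variables, and give this system $8/c_0$ times the weight of the predicate.

Given any assignment, decode each block to a nearest encoding of a view. If a predicate rejects the decoded pair, then every accepted pair differs from the decoded one in some component. In that component its encoding is at distance at least $L/4$ from the assigned string. So the $2L$ bits have relative distance at least $1/8$ from the accepted set, and the replacement costs at least the weight of the predicate. This proves \eqref{eq:amp}, with the claimed size and weight.

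Finally, if $\cost_T(x)=0$, take all labels and views from a satisfying assignment. Every test accepts, so $\cost_{T'}(x)=0$.
\end{proof}

We also need the usual expansion property of random sparse parity checks.

\begin{lemma}\label{lem:ldpc}
For every $\tau\in(0,1)$ and $L\ge1$ there is a matrix $H$ over $\mathbb F_2$ with $L$ columns, at most $\tau L$ rows and at most five ones per column, such that $|He|\ge|e|$ whenever $|e|\le2^{-15}\tau^2L$.
\end{lemma}
\begin{proof}
If $\tau L<1$, the condition concerns only $e=0$ and the empty matrix works. Otherwise put $m=\lfloor\tau L\rfloor\ge\tau L/2$, and let each column be the sum of five independent uniform standard basis vectors of $\mathbb F_2^m$.

Fix $k$ columns and reveal their $5k$ choices in order. Each choice repeats an earlier row with conditional probability at most $5k/m$. If there are at most $2k$ repeats, then at least $k$ rows are chosen exactly once, so the sum of these columns has weight at least $k$. For $k\le2^{-15}\tau^2L$, the probability that some $k$ columns fail is at most
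\[
\binom Lk2^{5k}\Bigl(\frac{5k}{m}\Bigr)^{2k}\le\Bigl(\frac{3200\,e\,k}{\tau^2L}\Bigr)^k\le3^{-k}.
\]
The sum over $k\ge1$ is less than one.
\end{proof}

\paragraph{The code.}
Write $N=2^J$, where $4$ divides $J$, and index positions by $i\in\{0,1\}^J$. A \emph{level-$j$ block} is the set of positions with a given prefix of length $j$. It has $N_j=N/2^j$ elements. Put
\[
\tau_j=\frac1{4(j+1)^2},\qquad\rho_j=2^{-15}\tau_j^2,\qquad\kappa_j=\rho_j/4 .
\]
Let $H_j$ be the matrix of Lemma \ref{lem:ldpc} for $\tau_j$ and $N_j$. Let $\mathcal C$ consist of the words whose restriction to every level-$j$ block lies in the kernel of $H_j$, for all $0\le j<J$. This imposes at most $N\sum_j\tau_j\le\pi^2N/24<N/2$ linear equations, so $\dim\mathcal C\ge N/2$.

\paragraph{The addresses.}
Split $i$ into four parts $i^{(1)},\dots,i^{(4)}\in\mathbb F_2^{J/4}$, and let $u(i)[g,p]=\langle i^{(g)},p\rangle$ for $g\le4$ and $p\in\mathbb F_2^{J/4}$. This string has length $4N^{1/4}$, and each bit of $i$ is one of its entries. Suppose that $u$ has relative distance at most $1/16$ from $u(i)$. Then each of its four tables has relative error at most $1/4$. Hence, for every $(g,p)$,
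\begin{equation}\label{eq:had}
u[g,p']+u[g,p+p']=u(i)[g,p]\quad\text{for at least half of all }p'.
\end{equation}

\paragraph{The induction.}
A \emph{level-$j$ input} is a pair $(w,u)$, where $w\in\{0,1\}^{N_j}$ and $u$ has the length of an address. Let $\Delta$ be the average of the relative Hamming distances in the two components. For $z\in\mathcal C$ and a position $i$, the \emph{honest} input is $(z^{(j)},u(i))$, where $z^{(j)}$ is the restriction of $z$ to the level-$j$ block containing $i$.

Call a system on level-$j$ inputs \emph{correct with radius $\kappa$} if, for all $z\in\mathcal C$ and all $i$:
\begin{itemize}
\item when $z_i=1$, the honest input has cost zero;
\item when $z_i=0$, every input within distance $\kappa$ of the honest input has cost at least one.
\end{itemize}
For $j=J,J-1,\dots,0$ we build a system $T_j$ that is correct with radius $\kappa_j$. At level $J$, the word $w$ is a single bit. The single constraint ``$w=1$'', with weight one, is correct with radius $2\kappa_J$.

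\paragraph{From level $j+1$ to level $j$.}
Write $\kappa=\kappa_{j+1}$. For a level-$j$ input $(w,u)$, introduce an auxiliary bit $b$ and an auxiliary level-$(j+1)$ input $(w',u')$. Take $T_{j+1}$ on $(w',u')$ and add four groups of constraints.
\begin{enumerate}
\item \emph{Parity checks.} Express each equation of $H_jw=0$ by constraints on at most three variables, using auxiliary partial sums. There are at most $5N_j$ constraints. Give each weight $4/(\kappa N_j)$.
\item \emph{The next address bit.} Let $(g,p)$ be the entry of the address that holds $i_{j+1}$. Require $b=u[g,p']+u[g,p+p']$ for all $p'$, with equal weights summing to $2$.
\item \emph{Copying.} For each $k\le N_{j+1}$, require $w'_k$ to equal bit $k$ of the half of $w$ selected by $b$. Give each constraint weight $2/(\kappa N_{j+1})$.
\item \emph{Correcting the address.} Require $u'[g,p]=u[g,p']+u[g,p+p']$ for all $g,p,p'$, with equal weights summing to $2/\kappa$.
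\end{enumerate}
Each constraint has at most four variables. The size grows by $O(N_j+\sqrt N)$, and the weight grows by at most $26/\kappa=O((j+2)^4)$.

We claim that the new system is correct with radius $2\kappa_j$. If $z_i=1$, the honest values satisfy everything. Let $z_i=0$, and let $(w,u)$ be within $2\kappa_j$ of the honest input. Both components then have relative error at most $\rho_j\le1/16$. Suppose that some auxiliary assignment has violated weight less than one.

By group 1, $|H_jw|<\kappa N_j/4$. Since $H_jz^{(j)}=0$, Lemma \ref{lem:ldpc} gives
\[
|w-z^{(j)}|\le|H_jw|<\kappa N_{j+1}/2 .
\]
By group 2 and \eqref{eq:had}, $b=i_{j+1}$. Fewer than $\kappa N_{j+1}/2$ constraints in group 3 fail, so $|w'-z^{(j+1)}|<\kappa N_{j+1}$. By group 4 and \eqref{eq:had}, $u'$ has relative error less than $\kappa$. Thus $(w',u')$ is within $\kappa$ of the honest level-$(j+1)$ input, and $T_{j+1}$ contributes violated weight at least one. This contradiction proves the claim.

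\paragraph{Amplification.}
If $j+1$ is not a power of two, let $T_j$ be the system just built. If $j=2^t-1$, apply Lemma \ref{lem:amp} to it, multiply all weights by $1/\kappa_j$, and call the result $T_j$.

This $T_j$ is correct with radius $\kappa_j$. Honest inputs with $z_i=1$ still have cost zero. Let $z_i=0$ and let $x$ be within $\kappa_j$ of the honest input. Every $x'$ either satisfies $\Delta(x,x')\ge\kappa_j$ or lies within $2\kappa_j$ of the honest input, in which case its cost before amplification is at least one. So the right side of \eqref{eq:amp} is at least $\kappa_j$, and the cost after rescaling is at least one. The weight of $T_j$ is $O(1/\kappa_j)=O(2^{4t})$.

\paragraph{The size.}
Let $M_t$ be the size of $T_{2^t-1}$ for $0\le t\le t^*$, where $t^*$ is the largest integer with $2^{t^*}-1<J$. Put $M_{t^*+1}=1$, the size of $T_J$. Before the amplification at level $2^t-1$, at most $2^t$ levels have been added since the previous amplification or since the start. The weight at that point is $O(2^{5t})$, and the size is $M_{t+1}+O(N2^{-2^t}+2^t\sqrt N)$. Lemma \ref{lem:amp} gives, for an absolute constant $C$,
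\[
M_t\le2^{C(t+1)}\bigl(M_{t+1}+N2^{-2^t}+\sqrt N\bigr).
\]
Unrolling this recursion yields
\[
M_0\le\sum_{t=0}^{t^*}2^{C(t+1)^2}\bigl(N2^{-2^t}+2\sqrt N\bigr).
\]
The series $\sum_t2^{C(t+1)^2-2^t}$ converges. Since $t^*\le\log_2\log_2N$, the terms containing $\sqrt N$ sum to $\sqrt N\,2^{O((\log\log N)^2)}=O(N)$. Hence $T_0$ has size $O(N)$ and weight $O(1)$, and it is correct with the constant radius $\kappa_0$.

\paragraph{The verifier.}
Declare all variables of $T_0$, including its inputs, to be proof bits. For each input coordinate $k$ of $T_0$, add the constraint that it equals the corresponding bit of $(z,u(i))$. Give this constraint weight $\mu_k/\kappa_0$, where $\mu$ is the probability vector defining $\Delta$.

If $z_i=1$, all constraints can be satisfied. If $z_i=0$, then either the violated equalities have weight at least one, or the input of $T_0$ is within $\kappa_0$ of the honest input. In both cases the violated weight is at least one.

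Finally, replace each constraint of weight $w$ by $\lceil wN\rceil$ unweighted copies. The number $M$ of constraints satisfies $N\le M=O(N)$, and at least $N$ of them are violated whenever $z_i=0$. Each codeword bit has $\mu_k=1/(2N)$, so it occurs in $\lceil1/(2\kappa_0)\rceil$ constraints. Every constraint involves a proof bit. This is the required verifier. \qed

\end{document}
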